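\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{A Dimension-Free Polyak--Ruppert Theorem for Sub-quadratic SGD:\\ Applications to Robust and Median Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged stochastic gradient descent (SGD) for linear regression with a robust loss and conditionally symmetric noise. The noise need not have moments, and most responses may be outliers. We prove a Brascamp--Lieb type variance inequality for the nonlinear trajectory, valid for every bounded sequence of covariates. It yields a finite-sample Polyak--Ruppert theorem: the fluctuation of the averaged iterate is a sum of independent vectors, up to a relative error that is small in every direction. This error depends neither on the dimension $d$ nor on the conditioning or the shape of the covariate distribution. For well-conditioned designs with bounded kurtosis, one pass of SGD therefore estimates every linear functional with the classical Gaussian limit as soon as $d\log^2n=o(n)$. This covers Huber regression and the implicit update for median regression. Symmetry cannot be dropped. Without it, the same algorithm loses the root-$n$ rate at $d=\sqrt n$, and on an ill-conditioned design in the plane no stepsize schedule in $[0,1]$ improves on the slow rate $n^{-1/2}$ for the risk. When the noise is independent of the covariates, symmetry can always be obtained by differencing pairs of samples.
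\end{abstract}

\section{Introduction}

Robust regression recovers a parameter $\theta^*\in\R^d$ from i.i.d.\ observations of
\begin{equation}\label{eq:model}
y=x^\top\theta^*+\zeta,
\end{equation}
where $\zeta$ contains both heavy-tailed error and corruption. For streaming data the standard method is SGD on a loss with linear tails, followed by averaging:
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t+\alpha\,\psi(y_t-x_t^\top\theta_t)\,x_t,\qquad
\hat\theta=\frac1N\sum_{t=k}^{n-1}\theta_t,\qquad N=n-k.
\end{equation}
Here $\psi$ is the derivative of the loss and $k$ is a burn-in time.

Zhang, Huo, Chen and Xie \cite{ZHCX} analyzed \eqref{eq:sgd} as an instance of \emph{sub-quadratic SGD}. In fixed dimension they showed that, with diminishing stepsizes, the mean squared error of the average has the same leading term as that of the offline M-estimator. For a constant stepsize they computed the leading asymptotic bias, which is proportional to $\alpha\,\E[x\|x\|^2]$, and they observed that it vanishes for symmetric covariates.

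SGD is used when $d$ is large, and then these results leave the main question open: \emph{how many samples are needed before averaged SGD behaves like the classical estimator?} The bias formula suggests an obstruction. The vector $\E[x\|x\|^2]$ can have length of order $d$, and $\alpha$ must exceed $1/n$, so the bias can overtake the standard error once $d\ge\sqrt n$. Symmetry removes the bias. It does not repair the usual proofs, which bound the nonlinear part of the drift by its size, again of order $\alpha d$. To go further one must show that this part cancels over time, in every direction.

We prove this cancellation. Table~\ref{tab} compares the outcome with the closest work. Our contributions are as follows.

\begin{itemize}
\item \textbf{Variance inequalities for the trajectory.} An exact identity equates the energy dissipated by a backward and a forward linearization of SGD. It gives Poincar\'e and Brascamp--Lieb type inequalities whose constants depend only on the loss and the noise (Section~\ref{sec:tool}).

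\item \textbf{A covariance bound for every bounded design.} The fluctuation of $\hat\theta$ has covariance at most a constant times $H^{-1}/N$ in the Loewner order, where $H=\E[xx^\top]$. No relation between $n$ and $d$ is required (Theorem~\ref{thm:cov}).

\item \textbf{A dimension-free Polyak--Ruppert theorem.} This fluctuation equals an explicit sum of independent vectors up to a small relative error (Theorem~\ref{thm:pr}). The central limit theorem with the classical sandwich variance follows when $d\log^2n=o(n)$ (Theorem~\ref{thm:clt}). Since $n\ge d$ is needed even without noise, this range is optimal up to logarithms.

\item \textbf{Lower bounds without symmetry.} With asymmetric noise and covariates, root-$n$ estimation by \eqref{eq:sgd} fails at $d=\sqrt n$. Moreover, no schedule with stepsizes in $[0,1]$ attains a fast rate uniformly over the conditioning (Theorem~\ref{thm:lower}).
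\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
Work & Loss & Covariates & Symmetry & Quantity controlled & Dependence on design\\
\midrule
\cite{BM} & squared & moment condition & no & prediction error & free of $\lambda_{\min}(H)$\\
\cite{PF} & absolute & Gaussian & yes & prediction error & $\lambda_{\min}(H)$ in remainder\\
\cite{ZHCX} & robust & sub-exponential & no & mean squared error & fixed $d$\\
\cite{WLWW} & quantile & finite moments & no & Gaussian approximation & fixed $d$\\
Here & robust & any bounded law & yes & every linear functional & free of $d$, $\lambda_{\min}(H)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for averaged SGD in regression. The last row refers to the fluctuation bounds of Theorems~\ref{thm:cov} and~\ref{thm:pr}.}\label{tab}
\end{table}

\subsection{Additional Related Work}

\paragraph{Averaged SGD.} Asymptotic efficiency of averaging is due to Ruppert \cite{Rup} and Polyak and Juditsky \cite{PJ}; see \cite{GP} for finite-sample bounds with sub-quadratic objectives. Bach and Moulines \cite{BM} obtained the rate $1/n$ for least squares without strong convexity. For other losses, a constant stepsize creates a bias \cite{DDB}. Accordingly, the Gaussian approximation of Wei, Li, Wang and Wu \cite{WLWW} for quantile regression contains an error term $\alpha\sqrt n$. They also prove that the bias of the full average is at least of order $n^{-1/2}$ in a scalar example. Other finite-sample limitations of averaging appear in \cite{BNS,JP}.

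\paragraph{Robust regression.} Pesme and Flammarion \cite{PF} proved a $\tilde O(1/n)$ prediction bound for SGD under oblivious corruption. Their proof uses that for Gaussian covariates the gradient is parallel to $H(\theta-\theta^*)$. The fast rate of \cite{NWL} for general covariates depends on $\lambda_{\min}(H)$. For offline M-estimators, growing dimension and the role of symmetry are classical subjects \cite{Hub,Mam}.

\paragraph{Sources of the method.} Pathwise energy inequalities are standard for adaptive filters \cite{HSK,AS}. The form of our variance bound is that of Brascamp and Lieb \cite{BL}. Poincar\'e inequalities in the responses were applied to offline nonlinear least squares in \cite{KKRA}, and concentration of strongly convex SGD is studied in \cite{MG}. We also use a weighted Hardy inequality \cite{Muc}, the entropy method \cite{BLM}, and an exponential drift argument \cite{Haj}. To our knowledge, the trajectory inequalities of Section~\ref{sec:tool} and their consequences are new.

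\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $0\le k\le n/2$, and $\theta_0$ is deterministic. We allow the score $\psi=\psi_x$ to depend measurably on $x$, and write $\psi_t=\psi_{x_t}$.

\begin{assumption}[Covariates and loss]\label{a:loss}
We have $0<\|x\|\le R$ almost surely, and $H=\E[xx^\top]$ is invertible. Each $\psi_x$ is odd, nondecreasing, bounded by $1$ in absolute value, and Lipschitz with constant at most $1/(\alpha\|x\|^2)$.
\end{assumption}

\begin{assumption}[Symmetry]\label{a:sym}
Given $x$, the variables $\zeta$ and $-\zeta$ have the same law.
\end{assumption}

Let $p_x$ be the density of the absolutely continuous part of this law. The singular part is unrestricted.

\begin{assumption}[Inliers]\label{a:in}
There are $\Delta,\mu>0$ and $T\ge1/\mu$ such that, for all $x$ and all $|m|\le2\Delta$,
\[
\int\psi_x'(z-m)\,p_x(z)\,dz\ge\mu,\qquad
\int\psi_x'(z-m)\,\frac{\Pb(\zeta>|z|\mid x)}{p_x(z)}\,dz\le T ,
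\]
where the second integrand is zero whenever $\psi_x'(z-m)\Pb(\zeta>|z|\mid x)=0$.
\end{assumption}

For the Huber loss, Assumption~\ref{a:in} only asks for a lower bound $p$ on the density near the origin, and then $\mu=2p$ and $T=1/p$. Section~\ref{sec:robust} shows how to meet Assumptions~\ref{a:sym} and~\ref{a:in} for an arbitrary noise law independent of $x$. Unbounded covariates can be handled by discarding samples with $\|x\|>R$, which does not change the conditional law of the noise.

Our stepsize condition is
\begin{equation}\label{eq:step}
r:=R\sqrt{60\,\alpha T\log n}\le\Delta .
\end{equation}
It allows $\alpha$ of order $1/(R^2\log n)$.

Put $\Psi_x(m)=-\E[\psi_x(\zeta-m)\mid x]$. This function is odd, nondecreasing and bounded by $1$, and its slope is at least $\mu$ on $[-2\Delta,2\Delta]$. Hence $2\mu\Delta\le1$. Together with \eqref{eq:step} this gives
\begin{equation}\label{eq:small}
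r\le T/2,\qquad \alpha R^2\le \frac1{100\mu}\le \frac T{100}.
\end{equation}
We measure prediction error by
\[
\rho(v)=\E\,h(x^\top v),\qquad
h(w)=\begin{cases}w^2,&|w|\le\Delta,\\ 2\Delta|w|-\Delta^2,&|w|>\Delta,\end{cases}
\]
where the expectation is over a fresh $x$. The excess risk at $\theta^*+v$ equals $\E\int_0^{x^\top v}\Psi_x$. If $|\Psi_x(m)|\le L|m|$ on $[-\Delta,\Delta]$, it lies between $\mu\rho(v)/2$ and $\max(L,1/\Delta)\rho(v)/2$.

\subsection{Notations}
We write $\|v\|_M^2=v^\top Mv$, use $\preceq$ for the Loewner order, and set $\clip(z)=\max(-1,\min(z,1))$. The $\sigma$-field $\F_t$ is generated by the samples before time $t$. The subscript $X$ means conditioning on all covariates $X=(x_0,\dots,x_{n-1})$. The design has \emph{kurtosis at most $\kappa$} if $\E(x^\top v)^4\le\kappa\|v\|_H^4$ for all $v$; this is assumed only where stated.

Let $\theta_t^\circ$ be the run of \eqref{eq:sgd} on the same data started at $\theta^*$, and let $\hat\theta^\circ$ be its average. We split the error into a fluctuation and an initialization term:
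\[
\hat\theta-\theta^*=U+B,\qquad U=\hat\theta^\circ-\theta^*,\qquad B=\hat\theta-\hat\theta^\circ .
\]

\section{Challenges of a Dimension-Free Analysis and a New Energy Identity}\label{sec:tool}

\subsection{Limitations of Norm-Based Arguments}

A radial Lyapunov function, such as that of \cite{ZHCX}, controls $\|\theta_t-\theta^*\|^2$. For an isotropic design this quantity is of order $\alpha d$. A single coordinate should have variance of order $\alpha$, and a radial function cannot see that.

To bound a coordinate, we measure its sensitivity to each noise variable and add up the squared sensitivities. Two facts make this possible. First, the derivative of an update with respect to $\zeta_t$ points along $x_t$, and the same update contracts the direction $x_t$ by a matching amount. The sum over time therefore telescopes, whatever the covariates are. Second, an outlier contracts nothing, but its effect is bounded by integrating the sensitivity over the inlier values of $\zeta_t$.

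The second fact needs the prediction error $x_t^\top(\theta_t-\theta^*)$ to be small, because a sub-quadratic loss has little curvature far away. We enforce this in an auxiliary chain, and then show that the enforcement is almost never active.

\subsection{A Comparison Chain and Its Energy Identity}

Let $\chi(m)=r\clip(m/r)$. Define $u_0=0$, $m_t=x_t^\top u_t$, $\bar m_t=\chi(m_t)$ and
\begin{equation}\label{eq:u}
u_{t+1}=u_t-(m_t-\bar m_t)\frac{x_t}{\|x_t\|^2}+\alpha\psi_t(\zeta_t-\bar m_t)x_t,\qquad \hat u=\frac1N\sum_{t=k}^{n-1}u_t .
\end{equation}
This chain projects onto the slab $\{|x_t^\top u|\le r\}$ and then takes an SGD step. It is used only in proofs. On the event
\[
\G=\{|m_t|\le r\text{ for all }t<n\}
\]
we have $u_t=\theta_t^\circ-\theta^*$ for all $t\le n$.

For smooth $\psi_t$ and $\chi$, the Jacobian of one step is $J_t=I-\alpha a_tx_tx_t^\top$, where
\begin{equation}\label{eq:a}
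a_t=\frac{1-\chi'(m_t)}{\alpha\|x_t\|^2}+\chi'(m_t)\psi_t'(\zeta_t-\bar m_t),
\qquad\text{so}\qquad \psi_t'(\zeta_t-\bar m_t)\le a_t\le\frac1{\alpha\|x_t\|^2}.
\end{equation}
The following lemma is deterministic.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $J_t=I-\alpha a_tx_tx_t^\top$ with $0\le\alpha a_t\|x_t\|^2\le1$. Given $v_1,\dots,v_n\in\R^d$ and $v_0=0$, define
\[
q_n=v_n,\quad q_t=v_t+J_tq_{t+1};\qquad\quad z_0=0,\quad z_{t+1}=v_{t+1}+J_tz_t .
\]
Then
\[
\Gamma:=\sum_{t=1}^n\big(2v_t^\top q_t-\|v_t\|^2\big)=\sum_{t=1}^n\big(2v_t^\top z_t-\|v_t\|^2\big),
\]
and
\[
\sum_{t<n}\alpha a_t(x_t^\top q_{t+1})^2\le\Gamma,\qquad \sum_{t<n}\alpha a_t(x_t^\top z_t)^2\le\Gamma .
\]
\end{lemma}

The backward vector $q_{t+1}$ gives the sensitivity to $\zeta_t$, but it depends on $\zeta_t$ and on the future. The forward vector $z_t$ depends only on the past, so in the last sum $a_t$ can be replaced by its conditional mean. The identity passes from one to the other without loss.

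\subsection{Pivot Results}

Both propositions hold under Assumptions~\ref{a:loss}--\ref{a:in} and \eqref{eq:step}.

\begin{proposition}[One iterate]\label{prop:one}
For $t\le n$ and every unit vector $v$, possibly depending on $X$,
\[
\E_Xu_t=0,\qquad \E_X(v^\top u_t)^2\le\alpha T,\qquad
\E_Xe^{s\,v^\top u_t}\le e^{2\alpha Ts^2}\quad\text{for }|s|\le\frac1{2\alpha R}.
\]
Moreover, $\Pb_X(\G^c)\le n^{-5}$.
\end{proposition}

\begin{proposition}[The trajectory]\label{prop:path}
If $g_t:\R\to\R$ are $\ell_t$-Lipschitz functions, possibly depending on $X$, then
\begin{equation}\label{eq:path}
\Var_X\Big(\sum_{t<n}g_t(m_t)\Big)\le\frac{4T}{\mu}\sum_{t<n}\ell_t^2 .
\end{equation}
Furthermore, $\E[\hat u\hat u^\top]\preceq\frac{4T}{\mu N}H^{-1}$.
\end{proposition}

Inequality \eqref{eq:path} is the bound one would have if the prediction errors $m_t$ were independent with variance $4T/\mu$. It holds for every covariate sequence, however slowly the chain mixes. The proofs are in Appendix~\ref{app:pivot}.

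\section{Main Results}

\subsection{Finite-Time Covariance Bound}

\begin{theorem}[Covariance bound]\label{thm:cov}
Suppose that Assumptions~\ref{a:loss}--\ref{a:in} and \eqref{eq:step} hold. Put $\lambda=4/(\alpha\mu N)$ and $Q=\|\theta_0-\theta^*\|^2/(\alpha\mu N)$. Then
\[
\E U=0,\qquad \E[UU^\top]\preceq\frac{9T}{\mu N}(H+\lambda I)^{-1},\qquad \big(\E\rho(B)^2\big)^{1/2}\le4Q .
\]
Consequently, with $d_\lambda=\tr\big(H(H+\lambda I)^{-1}\big)\le d$,
\begin{equation}\label{eq:risk}
\E\rho(\hat\theta-\theta^*)\le\frac{18\,T\,d_\lambda}{\mu N}+8Q .
\end{equation}
If the design has kurtosis at most $\kappa$, then also $\E\|B\|_H^2\le12Q+16\kappa Q^2/\Delta^2$.
\end{theorem}

The covariance bound has the form familiar from ridge regression, although the recursion is nonlinear. Its trace gives \eqref{eq:risk}, a robust counterpart of the least squares bound of \cite{BM}. The proof is in Appendix~\ref{app:cov}.

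\subsection{Linear Representation and Central Limit Theorem}

To identify the exact variance we need the averaged score to be nearly linear on $[-r,r]$.

\begin{assumption}[Local linearity]\label{a:lin}
Each $\Psi_x$ is differentiable on $[-r,r]$, and there $\Psi_x'(m)\le L$ and $|\Psi_x'(m)-\Psi_x'(0)|\le\omega\mu$.
\end{assumption}

Let $A=\E[\Psi_x'(0)xx^\top]$ and $S=\E[\psi_x(\zeta)^2xx^\top]$ be the Hessian and the gradient covariance at $\theta^*$. Define
\[
W_s=\alpha\sum_{t=\max(k,s+1)}^{n-1}(I-\alpha A)^{t-1-s},\qquad
Z=\frac1N\sum_{s<n}W_sx_s\psi_s(\zeta_s),\qquad G=\frac1{N^2}\sum_{s<n}W_sHW_s .
\]
The matrices $W_s$ are deterministic, so $Z$ is a sum of independent centered vectors.

\begin{theorem}[Dimension-free Polyak--Ruppert theorem]\label{thm:pr}
Suppose that Assumptions~\ref{a:loss}--\ref{a:lin} and \eqref{eq:step} hold, and put $\beta=LR\sqrt{\alpha T}$. Then
\begin{equation}\label{eq:pr}
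\E\big[(U-Z)(U-Z)^\top\big]\preceq\mathcal E^2G,\qquad
\mathcal E=\sqrt{2\beta}+\beta+2\omega\sqrt{T\mu}+\frac2{\sqrt n}.
\end{equation}
In particular,
\begin{equation}\label{eq:eff}
\big(N\,\E\|U\|_A^2\big)^{1/2}\le\sqrt{\tr(A^{-1}S)}+\mathcal E\sqrt{\tr(A^{-1}H)} .
\end{equation}
\end{theorem}

Suppose that $\E[\psi_x(\zeta)^2\mid x]\ge\sigma_0^2$. Then $\E[ZZ^\top]\succeq\sigma_0^2G$, and \eqref{eq:pr} says that
\[
\E\big(v^\top U-v^\top Z\big)^2\le(\mathcal E/\sigma_0)^2\,\Var(v^\top Z)\qquad\text{for every }v\in\R^d .
\]
If the functions $\Psi_x'$ are equicontinuous at $0$, then $\mathcal E\to0$ whenever $n\to\infty$ and $\alpha R^2\log n\to0$. No other property of the design enters, and $d$ may exceed $n$. Conditioning matters only for forgetting the initial point, as in the next result.

\begin{theorem}[Central limit theorem in nearly proportional dimension]\label{thm:clt}
Consider a sequence of problems indexed by $n$ that satisfy Assumptions~\ref{a:loss}--\ref{a:in} with fixed $\Delta,\mu,T$. Suppose that, uniformly in $n$:
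\begin{enumerate}
\item the eigenvalues of $H$ are bounded above and away from zero, the kurtosis and $\|\theta_0-\theta^*\|$ are bounded, and $R^2=O(d)$;
\item the derivatives $\Psi_x'$ exist and are bounded on a fixed neighborhood of $0$ and are equicontinuous at $0$, and $\E[\psi_x(\zeta)^2\mid x]\ge\sigma_0^2>0$.
\end{enumerate}
If $\alpha d\log n\to0$ and $\alpha k/\log n\to\infty$, then
\begin{equation}\label{eq:bahadur}
\sup_{\|v\|=1}N\,\E\Big[v^\top\Big(\hat\theta-\theta^*-\frac1N\sum_{t=k}^{n-1}A^{-1}x_t\psi_t(\zeta_t)\Big)\Big]^2\to0 .
\end{equation}
For every deterministic sequence of unit vectors $v$,
\[
\frac{\sqrt N\,v^\top(\hat\theta-\theta^*)}{(v^\top A^{-1}SA^{-1}v)^{1/2}}\Rightarrow\mathcal N(0,1).
\]
The conditions on $\alpha$ and $k$ can be met, with $k=o(n)$, whenever $d\log^2n=o(n)$.
\end{theorem}

Theorems~\ref{thm:pr} and~\ref{thm:clt} are proved in Appendix~\ref{app:pr}.

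\subsection{Lower Bounds without Symmetry}

Take the Huber score $\psi=\clip$, $\Delta=1$ and $\theta^*=0$. Let the noise be independent of $x$, with one of the laws
\[
\nu_1=\tfrac12\mathcal N(0,1)+\tfrac12\delta_1,\qquad \nu_2=\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(1,1).
\]
Both satisfy Assumption~\ref{a:in}. The covariates below are centered, so $\theta^*$ minimizes the population loss, as in the corruption model of \cite{PF,ZHCX}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item Let $\gamma\in\{1,2\}$ and $\zeta\sim\nu_\gamma$. For every $n$ there are a centered design in $\R^2$ with $\|x\|^2\le2$ and a point $\theta_0$ with $\|\theta_0\|=10$ for which the following holds. For all deterministic stepsizes $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$ and every deterministic convex combination $\tilde\theta$ of $\theta_0,\dots,\theta_n$,
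\[
\E\rho(\tilde\theta-\theta^*)\ge c\,n^{-\gamma/(\gamma+1)} .
\]
\item Let $\zeta\sim\nu_2$. For every $d\ge2$ there is a centered design with $H=I$, $\|x\|^2\le2d$ and kurtosis at most $6$ for which the following holds. If $\theta_0=\theta^*$, $\alpha d\le c$ and $k\ge4/\alpha$, then the last coordinate of $\E\hat\theta-\theta^*$ is at most $-c\,\alpha d$.
\end{enumerate}
\end{theorem}

With $\gamma=1$, part 1 matches the classical $O(n^{-1/2})$ guarantee for Lipschitz convex losses. So removing symmetry changes the worst-case risk of SGD from $O(n^{-1}\log n)$ to order $n^{-1/2}$. Even a smooth noise density leaves a barrier at $n^{-2/3}$.

The problems in part 2 satisfy all hypotheses of Theorem~\ref{thm:clt} except symmetry. For the stepsizes of that theorem, $N$ times the squared bias tends to infinity as soon as $d\ge\sqrt n$. The proof is in Appendix~\ref{app:lower}.

\section{Application to Online Robust Regression}\label{sec:robust}

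\subsection{Model Setup}

Let $\psi(z)=\clip(z/\delta)$, and suppose that the noise is conditionally symmetric with
\begin{equation}\label{eq:p}
p_x(z)\ge p\qquad\text{for }|z|\le3\delta .
\end{equation}
Since $\int\psi'=2$, Assumption~\ref{a:in} holds with $\Delta=\delta$, $\mu=2p$ and $T=1/p$. Since $6p\delta\le1$, condition \eqref{eq:step} implies $\alpha R^2\le\delta$, which is the Lipschitz condition in Assumption~\ref{a:loss}.

In the oblivious corruption model, $\zeta$ is independent of $x$. Three standard devices then apply.
\begin{enumerate}
\item \emph{Symmetric covariates.} Suppose that $x$ and $-x$ have the same law. Multiplying $(x_t,y_t)$ by an independent random sign leaves \eqref{eq:sgd} unchanged, and makes the noise symmetric and independent of the covariate. So our results hold for the unmodified algorithm with asymmetric corruption.
\item \emph{Differencing.} For general covariates, run \eqref{eq:sgd} on $(x_{2t}-x_{2t+1},\,y_{2t}-y_{2t+1})$, omitting pairs with equal covariates. The new noise is symmetric.
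\item \emph{Dithering.} Adding an independent uniform variable on $[-4\delta,4\delta]$ to each response gives \eqref{eq:p} with $p=\Pb(|\zeta|\le\delta)/(8\delta)$. After differencing, this probability is always positive.
\end{enumerate}
The last two devices change the estimator, and the constants and limiting variance are then those of the transformed data.

\subsection{Main Results for Online Robust Regression}

Substituting these constants into Theorem~\ref{thm:cov} gives the following.

\begin{corollary}\label{cor:huber}
Assume $0<\|x\|\le R$, $H$ invertible, Assumption~\ref{a:sym} and \eqref{eq:p}. Take $k=0$ and $\alpha=p\delta^2/(60R^2\log n)$. Then
\[
\E[UU^\top]\preceq\frac{9}{2p^2n}(H+\lambda I)^{-1},\qquad
\E\rho(\hat\theta-\theta^*)\le\frac{9d_\lambda}{p^2n}+\frac{240R^2\|\theta_0-\theta^*\|^2\log n}{p^2\delta^2n}.
\]
\end{corollary}

For example, if a fraction $1-\eta$ of the responses carry only $\mathcal N(0,\sigma^2)$ error and $\delta=\sigma$, then $p^{-2}=O(\sigma^2/(1-\eta)^2)$. This is the dependence on $\eta$ found in \cite{PF,ZHCX}, now in every direction and for every bounded design.

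When $\zeta$ is independent of $x$ and Assumption~\ref{a:lin} holds, \eqref{eq:eff} becomes
\[
\E\|U\|_H^2\le\frac dN\cdot\frac{\big(\sqrt{\E\psi(\zeta)^2}+\mathcal E\big)^2}{\Psi'(0)^2}.
\]
This is the leading constant of \cite{ZHCX}, with a multiplicative correction that does not involve $d$ or $H$. Other losses are covered as well. For instance, Student noise satisfies $\Pb(\zeta>|z|)/p_x(z)=O(1+|z|)$, so Assumption~\ref{a:in} holds for the pseudo-Huber and log-cosh losses.

\section{Application to Online Median Regression}

For the absolute loss we use the implicit update \cite{CDKSS,TA},
\begin{equation}\label{eq:prox}
\theta_{t+1}=\operatorname*{arg\,min}_\theta\Big\{|y_t-x_t^\top\theta|+\frac{\|\theta-\theta_t\|^2}{2\alpha}\Big\}
=\theta_t+\alpha\clip\Big(\frac{y_t-x_t^\top\theta_t}{\alpha\|x_t\|^2}\Big)x_t .
\end{equation}
It differs from the subgradient step only when that step would overshoot the observation.

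\begin{corollary}\label{cor:median}
Corollary~\ref{cor:huber} holds for \eqref{eq:prox} without change. Suppose in addition that on $[-3\delta,3\delta]$ the conditional noise laws have densities that are uniformly bounded and equicontinuous at $0$. Let $p,\delta$ be fixed, and let the design, $\theta_0$, $\alpha$ and $k$ be as in Theorem~\ref{thm:clt}. Then, with $D=\E[p_x(0)xx^\top]$,
\[
\frac{2\sqrt N\,v^\top(\hat\theta-\theta^*)}{(v^\top D^{-1}HD^{-1}v)^{1/2}}\Rightarrow\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
The score in \eqref{eq:prox} is a Huber score with threshold $\alpha\|x\|^2\le\delta$, so Assumptions~\ref{a:loss} and~\ref{a:in} hold with the same constants as before. The derivative $\Psi_x'(m)$ is twice the average of $p_x$ over $[m-\alpha\|x\|^2,m+\alpha\|x\|^2]$. As $\alpha R^2\to0$, we get $\omega\to0$, $\|A-2D\|\to0$ and $\E[\psi_x(\zeta)^2\mid x]\to1$ uniformly. Equicontinuity enters the proof of Theorem~\ref{thm:clt} only through $\omega\to0$, so its conclusion holds.
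\end{proof}

Thus one pass, with $O(d)$ memory and $O(d)$ operations per sample, attains the classical limit law of least absolute deviations for $d$ up to $o(n/\log^2n)$. The noise may be heteroscedastic.

\section{Conclusion}

Under symmetry, the fluctuation of averaged robust SGD is linear to first order in every direction, uniformly over dimension and design. Without symmetry, both kinds of uniformity fail. We have not determined whether the logarithm in \eqref{eq:step} is necessary. The method also does not cover the explicit sign update, whose steps can expand distances, or quantile levels other than $1/2$.

\appendix

\section{Proofs of the Pivot Results}\label{app:pivot}

\subsection{Proof of Lemma \ref{lem:energy}}
Both $\sum_tv_t^\top q_t$ and $\sum_tv_t^\top z_t$ equal $\sum_{s\le t}v_t^\top J_{t-1}\cdots J_sv_s$, because the $J_t$ are symmetric. This proves the identity, which can be written as
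\[
\Gamma=\sum_{t=1}^n\big(\|q_t\|^2-\|q_t-v_t\|^2\big)=\sum_{t=1}^n\big(\|z_t\|^2-\|z_t-v_t\|^2\big).
\]
Inserting the recursions and regrouping gives
\[
\Gamma=\|q_0\|^2+\sum_{t<n}\big(\|q_{t+1}\|^2-\|J_tq_{t+1}\|^2\big)=\|z_n\|^2+\sum_{t<n}\big(\|z_t\|^2-\|J_tz_t\|^2\big).
\]
Finally, $\|w\|^2-\|J_tw\|^2=\alpha a_t(2-\alpha a_t\|x_t\|^2)(x_t^\top w)^2\ge\alpha a_t(x_t^\top w)^2$ for every $w$. \qed

\subsection{A Few Preliminary Facts}

\paragraph{Reflection.} Given $X$, the $\zeta_t$ are independent and symmetric. Changing all their signs changes the sign of every $u_t$ and of every $\theta_t^\circ-\theta^*$. Odd functions of either trajectory therefore have conditional mean zero.

\paragraph{Smoothing.} Convolve $\psi_x$, $\chi$ and the test functions $g_t$ with an even smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon\le\Delta$. Lipschitz bounds and Assumption~\ref{a:loss} are preserved. Assumption~\ref{a:in} is preserved for $|m|\le\Delta$, since both integrals are linear in $\psi_x'$. The smoothed $\chi$ is odd, with $0\le\chi'\le1$ and $|\chi|\le r\le\Delta$. As $\epsilon\to0$ the resulting chains converge pointwise, and they all satisfy $\|u_t\|\le\alpha Rt$. By bounded convergence, it suffices to prove the moment inequalities for smooth functions. We assume smoothness when deriving them.

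\paragraph{Tensorization.} Let $\E_t$ integrate over $\zeta_t$ alone, with $X$ and the other noise variables fixed. Let $F$ be a bounded function of the noise, and let $F_t$ be its value when $\zeta_t$ is replaced by $0$. Write $\Ent Y=\E[Y\log Y]-\E Y\log\E Y$ and $\phi(w)=e^w-1-w$. The Efron--Stein and modified logarithmic Sobolev inequalities \cite[Chapters 3 and 6]{BLM} state that
\begin{equation}\label{eq:tensor}
\Var_XF\le\sum_t\E_X(F-F_t)^2,\qquad \Ent_Xe^{F}\le\sum_t\E_X\big[e^F\phi(F_t-F)\big].
\end{equation}

\begin{lemma}[Hardy inequality]\label{lem:hardy}
Let $|m|\le\Delta$ and $g'(z)=\psi_x'(z-m)b(z)$, with $b$ bounded and continuous. Then
\[
\E\big[(g(\zeta)-g(0))^2\mid x\big]\le T\,\E\big[\psi_x'(\zeta-m)b(\zeta)^2\mid x\big].
\]
\end{lemma}

\begin{proof}
Let $K(\zeta)=\big|\int_0^\zeta\psi_x'(z-m)/p_x(z)\,dz\big|$, with $0/0=0$. By Tonelli's theorem, symmetry and Assumption~\ref{a:in}, $\E[K(\zeta)\mid x]\le T$. In particular, $K(\zeta)$ is almost surely finite. The Cauchy--Schwarz inequality gives
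\[
(g(\zeta)-g(0))^2\le K(\zeta)\int\psi_x'(z-m)b(z)^2p_x(z)\,dz .
\]
The last integral is at most $\E[\psi_x'(\zeta-m)b(\zeta)^2\mid x]$. Take expectations.
\end{proof}

Now let $F=\sum_{t=1}^nf_t(u_t)$ with smooth $f_t$, and apply Lemma~\ref{lem:energy} with $v_t=\nabla f_t(u_t)$ and the $a_t$ of \eqref{eq:a}. By the chain rule,
\[
\frac{\partial F}{\partial\zeta_t}=\psi_t'(\zeta_t-\bar m_t)\cdot\alpha\,x_t^\top q_{t+1}.
\]
The shift $\bar m_t$ does not depend on $\zeta_t$, and $|\bar m_t|\le\Delta$. Lemma~\ref{lem:hardy} and \eqref{eq:a} give
\begin{equation}\label{eq:local}
\E_t(F-F_t)^2\le\alpha T\,\E_t\big[\alpha a_t(x_t^\top q_{t+1})^2\big].
\end{equation}
Summing over $t$, and using \eqref{eq:tensor} and the backward bound of Lemma~\ref{lem:energy}, we obtain
\begin{equation}\label{eq:master}
\Var_XF\le\alpha T\,\E_X\Gamma .
\end{equation}

\subsection{Proof of Proposition \ref{prop:one}}
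The mean vanishes by reflection. Fix $1\le j\le n$ and let $F=v^\top u_j$. Then $v_j=q_j=v$ and all other $v_t$ vanish, so $\Gamma=1$. The variance bound is \eqref{eq:master}.

Changing $\zeta_t$ moves $u_{t+1}$ by at most $2\alpha R$, and all later steps are $1$-Lipschitz. For $|s|\le1/(2\alpha R)$, the oscillation of $sF$ in $\zeta_t$ is therefore at most $1$. We have $\phi(w)\le(e-2)w^2$ for $|w|\le1$, and $e(e-2)<2$. Using \eqref{eq:local},
\[
\E_t\big[e^{sF}\phi(sF_t-sF)\big]\le(e-2)s^2\Big(\sup_{\zeta_t}e^{sF}\Big)\E_t(F-F_t)^2
\le2\alpha Ts^2\,\E_t\big[e^{sF}\alpha a_t(x_t^\top q_{t+1})^2\big].
\]
Since $\Gamma=1$ pathwise, summation gives $\Ent_Xe^{sF}\le2\alpha Ts^2\E_Xe^{sF}$. Equivalently, the derivative of $s^{-1}\log\E_Xe^{sF}$ is at most $2\alpha T$. Integrating from $0$ proves the exponential bound.

Take $v=x_t/\|x_t\|$ and $s=r/(4\alpha TR)$, which is admissible by \eqref{eq:small}. Chernoff's bound gives
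\[
\Pb_X(|m_t|>r)\le2\exp\Big(-\frac{r^2}{8\alpha TR^2}\Big)=2n^{-7.5}.
\]
A union bound over $t<n$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:path}}
Given $X$, both $z_t$ and $\bar m_t$ are functions of $\zeta_0,\dots,\zeta_{t-1}$. By \eqref{eq:a} and Assumption~\ref{a:in}, $\E_ta_t\ge\mu$. The forward bound of Lemma~\ref{lem:energy} thus gives
\begin{equation}\label{eq:forward}
\alpha\mu\sum_{t<n}\E_X(x_t^\top z_t)^2\le\E_X\Gamma .
\end{equation}

For $F=\sum_{t<n}g_t(m_t)$ we have $v_t=g_t'(m_t)x_t$ for $1\le t<n$, and $v_n=0$. Hence $\Gamma\le2\sum_{t<n}\ell_t|x_t^\top z_t|$. By Cauchy--Schwarz and \eqref{eq:forward},
\[
\E_X\Gamma\le2\Big(\sum_t\ell_t^2\Big)^{1/2}\Big(\frac{\E_X\Gamma}{\alpha\mu}\Big)^{1/2},\qquad\text{so}\qquad \E_X\Gamma\le\frac4{\alpha\mu}\sum_t\ell_t^2 .
\]
With \eqref{eq:master} this proves \eqref{eq:path}.

For $F=v^\top\hat u$ with deterministic $v$, we have $v_t=v/N$ for $\max(k,1)\le t<n$, and $v_t=0$ otherwise. Now $z_t$ is $\F_t$-measurable, so $\E(x_t^\top z_t)^2=\E\|z_t\|_H^2$. Also,
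\[
\Gamma\le2\|v\|_{H^{-1}}\Big(\frac1N\sum_{t<n}\|z_t\|_H^2\Big)^{1/2}.
\]
Taking full expectations in \eqref{eq:forward} yields $\E\Gamma\le4\|v\|_{H^{-1}}^2/(\alpha\mu N)$ as above. Since $\E_XF=0$, we conclude that $\E F^2=\E\Var_XF\le\alpha T\,\E\Gamma$. \qed

\section{Proof of Theorem \ref{thm:cov}}\label{app:cov}

\paragraph{The fluctuation.} Reflection gives $\E U=0$. Let $C=\E[\hat u\hat u^\top]$. Proposition~\ref{prop:one} and Jensen's inequality give $C\preceq\alpha TI$, and Proposition~\ref{prop:path} gives $C\preceq\frac{4T}{\mu N}H^{-1}$. Therefore
\[
C^{1/2}\Big(\frac I{\alpha T}+\frac{\mu N}{4T}H\Big)C^{1/2}\preceq2I,\qquad\text{that is,}\qquad C\preceq\frac{8T}{\mu N}(H+\lambda I)^{-1}.
\]
On $\G$ we have $U=\hat u$, and always $\|U\|\le\alpha Rn$. By \eqref{eq:small},
\[
\E[UU^\top\one_{\G^c}]\preceq\frac{\alpha^2R^2}{n^3}I\preceq\frac{\alpha T}{\alpha\mu NR^2+4}I\preceq\frac T{\mu N}(H+\lambda I)^{-1}.
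\]
Adding the two bounds proves the covariance inequality.

\paragraph{The initialization term.} Put $D_t=\theta_t-\theta_t^\circ$, $w_t=x_t^\top D_t$ and $m_t^\circ=x_t^\top(\theta_t^\circ-\theta^*)$. Then $D_{t+1}=D_t-\alpha e_tx_t$, where
\[
e_t=\psi_t(\zeta_t-m_t^\circ)-\psi_t(\zeta_t-m_t^\circ-w_t).
\]
Assumption~\ref{a:loss} gives $\alpha\|x_t\|^2e_t^2\le e_tw_t$. Hence $\|D_{t+1}\|^2\le\|D_t\|^2-\alpha e_tw_t$, and $\|D_t\|$ is nonincreasing. If $|m_t^\circ|\le\Delta$, then
\[
\E[e_tw_t\mid\F_t,x_t]=w_t\big(\Psi_{x_t}(m_t^\circ+w_t)-\Psi_{x_t}(m_t^\circ)\big)\ge\mu|w_t|\min(|w_t|,\Delta)\ge\frac\mu2h(w_t).
\]
Let $\tilde\rho_t=\E[h(w_t)\one\{|m_t^\circ|\le\Delta\}\mid\F_t]$ and $\pi_t=\Pb(|m_t^\circ|>\Delta\mid\F_t)$. For $t<n$ we have shown that
\begin{equation}\label{eq:D}
\E[\|D_{t+1}\|^2\mid\F_t]\le\|D_t\|^2-\frac{\alpha\mu}2\tilde\rho_t,\qquad
\rho(D_t)\le\tilde\rho_t+R^2\|D_0\|^2\pi_t,\qquad \E\pi_t\le n^{-5}.
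\end{equation}
The last bound holds because $|m_t^\circ|\le r\le\Delta$ on $\G$.

Put $K=2\|D_0\|^2/(\alpha\mu)$. Telescoping gives $\E[\sum_{t=s}^{n-1}\tilde\rho_t\mid\F_s]\le K$ for each $s$. Consequently,
\[
\E\Big(\sum_t\tilde\rho_t\Big)^2\le2\,\E\sum_s\tilde\rho_s\sum_{t\ge s}\tilde\rho_t\le2K^2 .
\]
Also $\|\sum_t\pi_t\|_{L^2}\le n\cdot n^{-5/2}\le1$ and $R^2\le1/(\alpha\mu)$. Since $\rho$ is convex, $\rho(B)\le N^{-1}\sum_{t<n}\rho(D_t)$. Therefore $\|\rho(B)\|_{L^2}\le(2\sqrt2+1)Q\le4Q$.

\paragraph{The consequences.} The function $\sqrt h$ is even, and it is concave and increasing on $[0,\infty)$ with value $0$ at $0$. So it is subadditive, and $h(a+b)\le2h(a)+2h(b)$. As $h(w)\le w^2$, we get $\rho(U+B)\le2\|U\|_H^2+2\rho(B)$. This proves \eqref{eq:risk}.

Suppose that the kurtosis is at most $\kappa$, and let $w=x^\top v$. We have $\Delta|w|\le h(w)$ for $|w|>\Delta$. H\"older's and Young's inequalities give
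\[
\E[w^2\one\{|w|>\Delta\}]\le\Big(\frac{\rho(v)}\Delta\Big)^{2/3}\big(\kappa\|v\|_H^4\big)^{1/3}\le\frac{\kappa\rho(v)^2}{3\Delta^2}+\frac23\|v\|_H^2 .
\]
Adding $\E[w^2\one\{|w|\le\Delta\}]\le\rho(v)$ and rearranging,
\begin{equation}\label{eq:kurt}
\|v\|_H^2\le3\rho(v)+\kappa\rho(v)^2/\Delta^2 .
\end{equation}
Apply this with $v=B$. \qed

\section{Proofs of Theorems \ref{thm:pr} and \ref{thm:clt}}\label{app:pr}

\subsection{Proof of Theorem \ref{thm:pr}}
Write $\mu_t=\Psi_{x_t}'(0)$. We have $\mu\le\mu_t\le1/(\alpha\|x_t\|^2)$, so $\mu H\preceq A\preceq I/\alpha$. Define
\begin{align*}
\xi_t&=\psi_t(\zeta_t-\bar m_t)-\psi_t(\zeta_t)+\Psi_{x_t}(\bar m_t),\\
M_t&=(\mu_tx_tx_t^\top-A)u_t,\\
\Lambda_t&=\Psi_{x_t}(\bar m_t)-\mu_t\bar m_t .
\end{align*}
On $\G$, recursion \eqref{eq:u} reads
\[
u_{t+1}=(I-\alpha A)u_t+\alpha\big[x_t\psi_t(\zeta_t)+x_t\xi_t-M_t-x_t\Lambda_t\big].
\]
Fix $v$ and put $c_t=v^\top W_tx_t/N$, so that $\sum_t\E c_t^2=v^\top Gv$. Solving the recursion and averaging gives, on $\G$,
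\[
v^\top(U-Z)=\sum_tc_t\xi_t-\frac1N\sum_tv^\top W_tM_t-\sum_tc_t\Lambda_t .
\]
We bound the three sums in $L^2$ on the whole probability space. By Proposition~\ref{prop:one}, $\E_Xm_t^2\le\alpha TR^2$.

\paragraph{First sum.} We have $\E[\xi_t\mid\F_t,x_t]=0$. The difference $\psi_t(\zeta_t-\bar m_t)-\psi_t(\zeta_t)$ is bounded by $2$, and its sign is determined by $\bar m_t$. Hence
\[
\E[\xi_t^2\mid\F_t,x_t]\le2|\Psi_{x_t}(\bar m_t)|\le2L|m_t| .
\]
Orthogonality, followed by conditioning on $X$, gives $\E(\sum_tc_t\xi_t)^2\le2\beta\,v^\top Gv$.

\paragraph{Second sum.} Its $t$-th term is $\mu_tc_tm_t$ minus the conditional mean of that variable given $\F_t$. So the second moment of the sum is at most $\sum_t\E[\mu_t^2c_t^2m_t^2]\le\beta^2v^\top Gv$.

\paragraph{Third sum.} This is the nonlinear part of the drift, and it is not a martingale. Write $c_t\Lambda_t=g_t(m_t)$, where
\[
g_t(m)=c_t\big[\Psi_{x_t}(\chi(m))-\mu_t\chi(m)\big].
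\]
The function $g_t$ is determined by $X$, odd, and $\omega\mu|c_t|$-Lipschitz. The sum has conditional mean zero by reflection. So \eqref{eq:path} bounds its second moment by $4T\mu\omega^2v^\top Gv$.

\paragraph{The event $\G^c$.} We have $(v^\top U)^2\le\alpha^2n\sum_t(v^\top x_t)^2$ and $(v^\top Z)^2\le n\sum_tc_t^2$. Both bounds are functions of $X$, and $\Pb_X(\G^c)\le n^{-5}$. Moreover $W_{n-2}=\alpha I$, so $G\succeq\alpha^2H/n^2$. It follows that
\[
\E[(v^\top U)^2\one_{\G^c}]\le n^{-1}v^\top Gv,\qquad \E[(v^\top Z)^2\one_{\G^c}]\le n^{-4}v^\top Gv .
\]
Minkowski's inequality now proves \eqref{eq:pr}.

\paragraph{The trace bound.} The $W_s$ commute with $A$ and satisfy
\[
0\preceq AW_s\preceq I,\qquad \sum_sAW_s=\sum_{t=k}^{n-1}\big(I-(I-\alpha A)^t\big)\preceq NI .
\]
Hence
\begin{equation}\label{eq:W}
\sum_sW_s^2\preceq NA^{-2},\qquad \sum_sW_sAW_s\preceq NA^{-1}.
\end{equation}
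Thus $\E\|Z\|_A^2\le\tr(A^{-1}S)/N$ and $\tr(AG)\le\tr(A^{-1}H)/N$, which gives \eqref{eq:eff}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
Here $c>0$ denotes constants independent of $n$. The hypotheses give $r\to0$, $\beta\to0$ and $\omega\to0$. So Theorem~\ref{thm:pr} applies for large $n$, with $\mathcal E\to0$. Since $A\succeq\mu H\succeq cI$, \eqref{eq:W} gives $\|G\|=O(1/N)$. Thus $\E(v^\top(U-Z))^2=o(1/N)$ uniformly over unit vectors.

For $\|D\|\le\|D_0\|$, the quantity $\rho(D)\le\|D\|_H^2$ is bounded, and \eqref{eq:kurt} gives $\rho(D)\ge c\|D\|^2$. By \eqref{eq:D},
\[
\E\|D_{t+1}\|^2\le(1-c\alpha)\E\|D_t\|^2+\|D_0\|^2n^{-5}.
\]
As $\|B\|\le\|D_k\|$, we obtain $\E\|B\|^2\le\|D_0\|^2(e^{-c\alpha k}+n^{-4})=o(1/N)$.

For $s\ge k$ we have $W_s-A^{-1}=-A^{-1}(I-\alpha A)^{n-1-s}$. For $s<k$ we have $0\preceq W_s\preceq A^{-1}(I-\alpha A)^{k-1-s}$. Therefore
\[
\sum_s\big\|W_s-A^{-1}\one\{s\ge k\}\big\|^2=O(1/\alpha).
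\]
Replacing $W_s$ by $A^{-1}\one\{s\ge k\}$ in $v^\top Z$ thus has mean square error $O(1/(\alpha N^2))=o(1/N)$. This proves \eqref{eq:bahadur}.

The summands $v^\top A^{-1}x_t\psi_t(\zeta_t)$ are i.i.d.\ and centered. Their variance is at least $\sigma_0^2\|A^{-1}v\|_H^2\ge c$, because $A\preceq LH$. Their fourth moment is at most $\kappa\|A^{-1}v\|_H^4$. Lyapunov's central limit theorem gives the Gaussian limit.

Finally, suppose that $M=n/(d\log^2n)\to\infty$. Then $\alpha=M^{-1/3}/(d\log n)$ and $k=\lceil nM^{-1/3}\rceil$ satisfy the conditions. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix put $\Psi(m)=\E\psi(m-\zeta)+\E\psi(\zeta)$. This function is nondecreasing and $1$-Lipschitz, with $\Psi(0)=0$. For a centered design, the population gradient is $\nabla f(\theta)=\E[x\Psi(x^\top\theta)]$. We use two facts, valid for all real $m$ and some absolute $c_2\in(0,1]$:
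\begin{equation}\label{eq:facts}
\Pb(|\psi(\zeta-m)|=1)\ge\tfrac17,\qquad
E(m):=\Psi(m)+\Psi(-m)\ge4c_2\min(|m|,1)^\gamma .
\end{equation}
The first follows from the component $\frac12\mathcal N(0,1)$. That component contributes nothing to $E$. For $\nu_1$, direct calculation gives $E(m)=\frac12\min(|m|,2)$. For $\nu_2$, we have $E'(m)=\frac12[P(1-m)-P(1+m)]$, where $P(a)=\Pb(|\mathcal N(a,1)|\le1)$. So $E'>0$ on $(0,\infty)$ and $E''(0)=-P'(1)>0$, which gives the claim.

\subsection{Proof of Part 1}
Set
\[
\tau=n^{-1/(2\gamma+2)},\quad c_1=\tfrac1{336},\quad \tau_0=\tfrac14c_1\tau,\quad K=c_2\tau_0^{\gamma-1},\quad b=\tfrac12K\tau_0,\quad \epsilon=b^2/100 .
\]
Then $K\le1$ and $b\le\min(\tau^\gamma,1/8)$, and $b$ is a constant multiple of $\tau^\gamma$.

Let $x=(\pm1,\sqrt\epsilon)$ with probability $1/4$ each, and $x=(0,-\sqrt\epsilon)$ with probability $1/2$. Take $\theta_0=(0,-10)$. Write $a_t=\theta_{t,1}$ and $v_t=\sqrt\epsilon\,\theta_{t,2}$, so that $v_0=-b$. We show that $\E v_t\le-b/2$ for all $t\le n$. The idea is that small steps cannot move $v_t$ enough, while large steps make $a_t$ fluctuate, which pushes $v_t$ down.

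Fix $t$, drop it from the notation, and denote the next value by a prime. Let $\E'$ be expectation given $\F_t$. We have $|a'-a|\le\alpha$, $|\E'(a'-a)|\le\alpha|a|/2$ and $|v'-v|\le\alpha\epsilon$. Moreover,
\[
\E'(v'-v)=-\alpha\epsilon\big[\tfrac14\Psi(v+a)+\tfrac14\Psi(v-a)-\tfrac12\Psi(-v)\big].
\]
The bracket is nondecreasing and $1$-Lipschitz in $v$, and equals $E(a)/4$ at $v=0$. With $\bar a=\min(|a|,1)$, we get
\begin{equation}\label{eq:vdrift}
\E'(v'-v)\le-\alpha\epsilon(c_2\bar a^\gamma-b)\le-\alpha\epsilon\big(K(\bar a-\tau_0)-b\big)\qquad\text{if }v\ge-b .
\end{equation}

\paragraph{The first coordinate fluctuates.} Let $\varphi(a)=\min(\sqrt{a^2+\tau^2},3)$. We claim that
\begin{equation}\label{eq:adrift}
\E'\big(\varphi(a')-\varphi(a)\big)\ge c_1\alpha\tau\,\one\{\alpha\ge\tau^2\}-2\alpha\bar a .
\end{equation}
For $|a|>1$ this holds because $\varphi$ is $1$-Lipschitz. For $|a|\le1$, the step stays where $\varphi$ is convex, and the first-order term is at least $-\alpha\bar a/2$. This suffices unless $|a|\le\tau$ and $\alpha\ge\tau^2$.

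In that remaining case, $|a'-a|=\alpha$ with probability at least $1/14$. Since $\varphi''\ge1/(12\tau)$ on $[-2\tau,2\tau]$, the Taylor remainder on this event is at least $\alpha\min(\alpha,\tau)/(24\tau)\ge\alpha\tau/24$. This proves \eqref{eq:adrift}.

\paragraph{The second coordinate stays low.} Define
\[
Y_t=v_t+b-\frac{\epsilon K}2\varphi(a_t)-4\epsilon b\sum_{s<t}\alpha_s\one\{\alpha_s<\tau^2\}.
\]
Then $Y_0\le0$ and $|Y'-Y|\le2\alpha\epsilon$. If $Y>0$ then $v>-b$. In that case, inserting the lower bound on $\alpha\bar a$ from \eqref{eq:adrift} into \eqref{eq:vdrift} gives $\E'(Y'-Y)\le-\alpha\epsilon b$.

Let $s_0=b/(8\epsilon)$ and $g(Y)=e^{s_0Y_+}-1-s_0Y_+$. Since $s_0|Y'-Y|\le b/4$ and $\alpha\le1$, Taylor's formula yields
\[
\E'g(Y')-g(Y)\le-\alpha\epsilon bs_0(e^{s_0Y_+}-1)+4\alpha\epsilon^2s_0^2e^{s_0Y_+}
=\frac{\alpha b^2}{16}(2-e^{s_0Y_+})\le\frac{\alpha b^2}{16}\big(1-g(Y)\big).
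\]
By induction, $\E g(Y_t)\le1$. As $g(Y)\ge(s_0Y_+)^2/2$, we get $\E Y_t\le\sqrt2/s_0\le0.12\,b$.

The two corrections in $Y_t$ are at most $3\epsilon/2\le0.02\,b$ and $4\epsilon b\,n\tau^2\le0.04\,b$. Hence $\E v_t\le-b/2$, and the same bound holds for $\tilde v=\sqrt\epsilon\,\tilde\theta_2$. Keeping only the covariate $(0,-\sqrt\epsilon)$ and using Jensen's inequality,
\[
\E\rho(\tilde\theta)\ge\tfrac12\E h(\tilde v)\ge b^2/8\ge c\,n^{-\gamma/(\gamma+1)} .
\]
This proves part 1. \qed

\subsection{Proof of Part 2}
Let $\sigma$ be uniform on $\{\pm1\}^{d-1}$. Take $x=(\sqrt2\,\sigma,1)$ or $x=(0,-1)$, each with probability $1/2$. This design is centered and isotropic. Its kurtosis is at most $6$, because $\E(\sigma^\top a)^4\le3\|a\|^4$. Write $\theta=(a,v)$ and $s=\sqrt{\alpha d}$. Below, $s$ is small and all constants are absolute.

\paragraph{A third moment bound.} We have $m\Psi(m)\ge c\,h(m)$, so \eqref{eq:kurt} gives $\theta^\top\nabla f(\theta)\ge c\min(\|\theta\|^2,\|\theta\|)$. Let $\ell(\theta)=(1+\|\theta\|^2/s^2)^{1/2}$ and $V=e^\ell$. This is a Lyapunov function with an exponential tail, as in \cite{ZHCX}. It satisfies $\|\nabla^2V\|\le2V/s^2$. A step has squared length at most $2\alpha s^2$, and so changes $\ell$ by at most $1$. Therefore
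\[
\E[V(\theta_{t+1})\mid\F_t]\le V(\theta_t)\Big(1-\alpha\frac{\theta_t^\top\nabla f(\theta_t)}{s^2\ell(\theta_t)}+2e\alpha\Big).
\]
For a large constant $M$, the fraction exceeds $2e+1$ whenever $\|\theta_t\|\ge Ms$ and $s\le1/M$. Thus $\E V(\theta_{t+1})\le(1-\alpha)\E V(\theta_t)+C\alpha$. It follows that $\sup_t\E V(\theta_t)\le C$, and hence $\sup_t\E\|\theta_t\|^3\le Cs^3$.

\paragraph{The first $d-1$ coordinates fluctuate.} With $m=\sqrt2\,\sigma^\top a$,
\[
a^\top\nabla_af(\theta)=\tfrac12\E\big[m(\Psi(v+m)-\Psi(v))\big]\le\|a\|^2 .
\]
Together with \eqref{eq:facts}, this gives $\E\|a_{t+1}\|^2\ge(1-2\alpha)\E\|a_t\|^2+\alpha^2d/14$. So $\E\|a_t\|^2\ge s^2/40$ for $t\ge1/\alpha$.

\paragraph{The last coordinate is biased.} Uniformly in $m$, we have $\Psi(m)=\mu_0m+\beta_0m^2+O(|m|^3)$, where $\mu_0\in(0,1]$ and $\beta_0=E''(0)/4>0$. For this design $\E[x_d(x^\top\theta)^2]=\|a\|^2$, where $x_d$ is the last coordinate of $x$. Hence
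\[
\E v_{t+1}\le(1-\alpha\mu_0)\E v_t-\alpha\beta_0\E\|a_t\|^2+C\alpha s^3 .
\]
Iterating from $v_0=0$ gives $\E v_t\le-c's^2+C's^3$ for all $t\ge4/\alpha$. For small $s$ this is at most $-c\,\alpha d$. Averaging over $k\le t<n$ completes the proof. \qed

\end{document}
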